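# Asymptotic Conversion of Abelian Topological Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological entanglement entropy is a conditional quantum mutual information, which Berta, Brandão, Majenz, and Wilde [Physical Review Letters **121**, 040504 (2018)] identified as a noise cost in the limit of many copies. Here, we ask whether it also governs many-copy conversions between topological phases. We consider stacks of string-net layers, processed by constant-depth circuits with unlimited ancillas and a sublinear number of broadcast measurements and long-range gates. Our main result is the optimal conversion rate from every Abelian string-net to every other string-net. For an Abelian target it is the minimum over prime powers $q$ of $u_q(\text{source})/u_q(\text{target})$, where $u_q$ counts the factors $\mathbb Z_q$ in the anyon fusion group. For a non-Abelian target it is zero. Above this rate, the success probability decays exponentially in the area times the number of layers. Abelian phases therefore carry infinitely many independent asymptotic resources, of which the topological entanglement entropy is one linear combination. We also find, up to constant factors, the noise needed to make a string-net locally recoverable from an Abelian one.

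***Introduction.*** Taking many copies often simplifies a classification. Bipartite pure states, for example, are asymptotically interconvertible at the ratio of their entanglement entropies [1]. Similarly, the mutual information alone fixes the rate of noise that erases bipartite correlations [2]. Berta *et al.* [3] proved a conditional version. The conditional quantum mutual information (CQMI) $I(A;B|E)$ is the rate of noise that *deconstructs* a tripartite state, making $A$ recoverable from $E$ while preserving $BE$. They proposed exploring what this means for topological order.

The natural question is whether topological order becomes a single commodity in this limit, priced by the CQMI. The usual invariants of a phase cannot decide this, because a vanishing amount of help per copy can change them. We answer the question for all Abelian string-net sources.

***Conditional measures of topological order.*** All our models are Levin–Wen string-nets [4] on a honeycomb torus of $L\times L$ unit cells, with $3\mid L$. We write $\psi^n$ for a stack of $n$ layers of the model $\psi$. A model is *Abelian* if all its anyons have quantum dimension one. The anyons then form a *fusion group*

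$$G\cong\bigoplus_q\mathbb Z_q^{\,u_q(G)},$$

where $q$ runs over the prime powers. The toric code $\tau_K$ of a finite Abelian group $K$ has $G=\hat K\times K$ [5]. For the standard partition of an annulus [6], an Abelian model has

$$I(A;B|E)=\log|G|=\sum_q u_q(G)\log q. \tag{1}$$

A *site* holds one unit cell of every layer and any finite number of ancillas. A *depth-$r$ circuit* consists of $r$ rounds of gates on disjoint pairs of neighboring sites, with on-site gates free. In particular, gates act jointly on all layers. A *depth-$r$ channel* appends ancillas in a product state, applies such a circuit, and discards arbitrary subsystems. We include mixtures of such channels. Our analogue of the fidelity of recovery is

$$F_r(\varphi^m|\psi^n):=\sup_{\mathcal R,\Phi}\operatorname{Tr}\big[P\,\mathcal R(\Phi)\big],$$

where $P$ projects onto the ground space of $\varphi^m$, $\Phi$ is a ground state of $\psi^n$, and $\mathcal R$ is a depth-$r$ channel.

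***Deconstruction of topological order.*** We let one phase $\psi$ play the role of the conditioning system for another phase $\varphi$. Take a ground state $\Psi$ of $\varphi^n$, a product ancilla state $\theta$, and depth-$r$ circuits $U_i$, and form

$$\rho=\frac1M\sum_{i=1}^M U_i(\Psi\otimes\theta)U_i^\dagger .$$

We demand that $\rho$ be locally recoverable from $\psi^n$. That is, $F(\rho,\mathcal R(\Phi))\ge1-\varepsilon$ for some ground state $\Phi$ of $\psi^n$ and some depth-$r$ channel $\mathcal R$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The protocol may choose both ground states. The *deconstruction cost* $\mathcal D_r(\varphi|\psi)$ is the least rate $\frac1n\log M$ as $n\to\infty$ and $\varepsilon\to0$.

***Conversion of topological order.*** Alternatively, we can try to produce $\varphi$ from $\psi$. A *protocol with $k$ assists* is a depth-$r$ channel into which at most $k$ further operations are inserted, at no charge to the depth. Each is one of the following:

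- a two-qubit gate between arbitrary locations;
- a one-qubit measurement, whose outcome may control all later operations everywhere.

A rate $R$ is achievable if, for some fixed $r$ and all large $L$, protocols with $o(n)$ assists take a ground state of $\psi^n$ into the ground space of $\varphi^{\lfloor Rn\rfloor}$ with probability tending to one as $n\to\infty$. The supremum of achievable rates is $R(\psi\to\varphi)$.

***Main result.*** From now on, $\psi$ is an Abelian string-net with fusion group $H$, and $\varphi$ is any string-net with a nontrivial anyon. If $\varphi$ is Abelian, its fusion group is $G$. The constants $c,C>0$ depend only on the two models.

**Theorem 1.** *The conversion rate is*

$$R(\psi\to\varphi)=\begin{cases}\displaystyle\min_{q:\,u_q(G)>0}\frac{u_q(H)}{u_q(G)}&\text{if $\varphi$ is Abelian,}\\[2ex]0&\text{otherwise.}\end{cases}$$

*Moreover, let $C\le r\le L/C$. If $\varphi$ is Abelian and $G$ is isomorphic to a direct summand of $H$, then $\mathcal D_r(\varphi|\psi)=0$. In every other case,*

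$$c\,(L/r)^2\le\mathcal D_r(\varphi|\psi)\le C\,(L/r)^2 .$$

The converse comes from a bound that holds for every number of layers. Define the *deficit* by $\Delta:=\max_q\,[\,m\,u_q(G)-n\,u_q(H)\,]$ if $\varphi$ is Abelian, and by $\Delta:=m$ otherwise.

**Theorem 2.** *For all $m,n,r\ge1$ and $L\ge Cr$,*

$$F_r(\varphi^m|\psi^n)\le2^{-c\,\Delta\,(L/r)^2}.$$

Thus each term of (1) is a separate resource. Two Abelian string-nets are interconvertible at rate one exactly when their fusion groups are isomorphic.

This classification is finer than any based on entropies of regions. The toric codes of $\mathbb Z_4$ and $\mathbb Z_2\times\mathbb Z_2$, each in the uniform superposition of null-homologous string configurations, have the same entanglement spectrum for every set of edges. Yet the rate between them is zero in both directions.

It is also coarser than the classification of single copies. The toric code of $\mathbb Z_2$ and the double semion model are different phases, but they convert into each other at rate one.

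***Previous Work.*** Haah [7] proved that toric codes of non-isomorphic groups are not related exactly by a shallow circuit. Kim *et al.* [8] showed that such circuits cannot lower the CQMI of an annulus below its topological value. See [9] for recent work on the classification of single copies.

The closest quantitative results are by Li, Lee, and Yoshida [10] and Zhang *et al.* [11]. The former show that the overlap of a toric code with a short-range entangled state is exponentially small in the area. The latter show that non-Abelian orders have extensive nonstabilizerness that shallow circuits cannot remove.

For conversion rates, the exponent must also grow with the number of layers, since otherwise $o(n)$ assists overwhelm it. The double semion example shows that this growth does not follow from the phases being different. Theorem 2 determines exactly when it occurs for Abelian sources, with arbitrary systems discarded. Infinitely many asymptotic resources were also found recently for three-qubit entanglement [12]. That setting has a fixed partition into parties, whereas our circuits can create unlimited entanglement across every cut.

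Our use of two string crossings is inspired by Haah's twist product [7]. Our non-Abelian argument builds on the known fact that non-Abelian strings cannot be implemented locally [13].

***Converse.*** We first derive the converse half of Theorem 1 from Theorem 2.

**Proposition 3.** *A depth-$r$ protocol with $k$ assists succeeds with probability at most $16^kF_r(\varphi^m|\psi^n)$. A deconstruction protocol satisfies $1-\varepsilon\le M\,F_{2r}(\varphi^n|\psi^n)$.*

*Proof.* Fix the shared randomness and purify the ancillas on site. A one-qubit projector is an average of two unitaries. A two-qubit gate is a combination of Pauli products whose coefficients have absolute sum at most 4. The branch with outcome string $y$ is therefore a combination of depth-$r$ circuits with absolute coefficient sum at most $4^{k-|y|}$. It contributes at most $16^{k-|y|}F_r$ to the success probability. Kraft's inequality $\sum_y2^{-|y|}\le1$ gives the first claim.

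For the second, put $\sigma=\mathcal R(\Phi)$. Since $\operatorname{Tr}\sqrt{\,\cdot\,}$ is subadditive on positive operators,

$$\sqrt{F(\rho,\sigma)}\le M^{-1/2}\sum_i\big(\operatorname{Tr}PU_i^\dagger\sigma U_i\big)^{1/2}\le\sqrt{MF_{2r}}.\qquad\square$$

Above the claimed rate, $\Delta$ grows linearly in $n$, so the success probability vanishes exponentially. For $m=n$ we have $\Delta\ge n$ unless $\varphi$ is Abelian and $G$ is a summand of $H$. This gives the lower bound on $\mathcal D_r$.

To prove Theorem 2, we begin by reducing Abelian models to toric codes. We use two known results.

- An Abelian anyon theory is determined by its fusion group and its spin $\vartheta$. The spin is a quadratic form whose braiding $\omega(x,y)=\vartheta(x+y)/(\vartheta(x)\vartheta(y))$ is nondegenerate [14].
- If two string-nets have equivalent anyon theories, then three rounds of plaquette gates map one ground space onto the other, with ancillas that start and end in a product state [15]. In our model this takes an absolute constant depth $r_1$.

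**Lemma 4.** *If $\varphi$ is Abelian, then for every $j$ a depth-$r_1$ circuit maps the ground space of $\varphi^{8j+1}$ onto that of $\varphi\otimes\tau_G^{4j}$.*

*Proof.* We use two classical identities for quadratic forms. Write $\mathcal G=(G,\vartheta)$ and $\bar{\mathcal G}=(G,\bar\vartheta)$. Let $NG=0$, so that $\vartheta^{2N}=1$. Writing $2N-1$ as a sum of four squares gives an integer quaternion matrix $T$ with $T^{\mathsf T}T=(2N-1)\mathbb 1$. It acts invertibly on $G^4$ and shows that $\mathcal G^4\cong\bar{\mathcal G}^4$. Next,

$$\vartheta(x+z)\,\vartheta(y+z)\,\bar\vartheta(x+y+z)=\vartheta(z)\,\bar\omega(x,y).$$

The change of variables is invertible, and $(x,y)\mapsto\bar\omega(x,y)$ is the spin of the anyon theory $\mathcal T$ of $\tau_G$. Hence $\mathcal G^2\oplus\bar{\mathcal G}\cong\mathcal G\oplus\mathcal T$. Together, these give $\mathcal G^{8j+1}\cong\mathcal G^{4j+1}\oplus\bar{\mathcal G}^{4j}\cong\mathcal G\oplus\mathcal T^{4j}$. $\square$

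In the next three lemmas the source is one toric code, and $H$ denotes its whole fusion group. Ancillas start in $|0\rangle$, and we count their clock operators among the stabilizer generators.

On the code qudits, a Weyl operator is, up to a phase, a configuration of strings labeled by the fusion group. It commutes with the code generators wherever no string ends. We use the following standard properties of toric codes [5].

- **(T1)** Closed string configurations inside a square form a group of stabilizers, generated by the generators in that square. Each is a product of on-site unitaries.
- **(T2)** Suppose two Weyl operators run along strips that cross, and both commute with all generators near the crossing. If their fluxes along the strips are $h$ and $h'$, the crossing contributes $\omega_H(h,h')^{\pm1}$ to their commutator. The sign is the orientation of the crossing.
- **(T3)** If $O$ is supported in a square and $Q$ imposes the generators in a slightly larger square, then $QOQ$ is a multiple of $Q$. The same holds for an annulus if $Q$ also fixes the closed strings around it.

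Fix a depth-$r$ circuit $U$. Choose $w=r+r_0$, where the constant $r_0$ is large compared with the size of Hamiltonian terms and the width of strings. Measure lengths in the maximum norm and in units of $\ell=100w$.

Consider the patch $\Box=[-1,7]^2$. Let $Q_\Box$ impose the source generators in it, and let $P_\Box$ impose the target's Hamiltonian terms in it. We will bound

$$\beta:=\|P_\Box UQ_\Box\|^2 .$$

Let $\Gamma$ be the boundary of $[0,4]^2$ together with the chord $\{1\}\times[0,4]$. It has three edges, all oriented from $(1,0)$ to $(1,4)$. Edge 1 is the right one, edge 2 is the chord, and edge 3 is the left one. Let $\Gamma'$ be the image of $\Gamma$ under a half-turn about $(3,3)$. The two graphs meet only on their first edges, at $i=(2,4)$ and $o=(4,2)$, with opposite orientations.

```
        +-----------+---+   6
        |           |   |
+---+---i-------+   |   |   4
|   |   |       |   |   |
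|   |   +-------o---+---+   2
|   |           |
+---+-----------+           0
0   1   2       4   5   6
```
FIG. 1. The graphs $\Gamma$ (lower left) and $\Gamma'$ (upper right).

Suppose first that the target is a toric code with fusion group $G$. The idea is that a large $\beta$ forces a translation from target anyons to source anyons which often respects both fusion and braiding.

Call $f:G\times H\to[0,1]$ a *dictionary* if $\sum_hf(g,h)=1$ for every $g$. Three dictionaries define a *triangle weight* on $G\times H$,

$$\mu(x)=|G|^{-2}f_1(x)\sum_{x+x_2+x_3=0}f_2(x_2)f_3(x_3). \tag{2}$$

Note that $\sum_x\mu(x)\le1$ and $\mu(x)\le1/|G|$. For $x=(g,h)$ and $x'=(g',h')$, put $\omega(x,x')=\omega_G(g,g')\,\bar\omega_H(h,h')$. Two triangle weights define the matrix

$$\Omega_{xx'}=\sqrt{\mu(x)}\;\omega(x,x')\sqrt{\mu'(x')}.$$

**Lemma 5.** *There are triangle weights $\mu,\mu'$ such that $\beta^2\le\|\Omega\|$.*

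*Proof.* For $s\in G^3$ with $s_1+s_2+s_3=0$, let $W(s)$ be the target stabilizer that carries $s_e$ along edge $e$ of $\Gamma$. Put $V(s)=U^\dagger W(s)U$. This is a product of commuting local unitaries, one for each on-site factor of $W(s)$, and it is supported within $w$ of $\Gamma$. By (T1),

$$\Pi:=|G|^{-2}\sum_sV(s)$$

is a projector with $\Pi\ge U^\dagger P_\Box U$. Primes will denote the same constructions for $\Gamma'$.

Let $Q$ impose all source generators in $\Box$ *except those that come within distance $1/2$ of $o$*. Put $\Theta=Q\Pi Q$ and $\Theta'=Q\Pi'Q$. Choose a unit vector $\Psi$ in the range of $U^\dagger P_\Box U$ such that $v=Q\Psi$ has $\|v\|^2\ge\beta$. Both $\Theta$ and $\Theta'$ dominate $|v\rangle\langle v|$. Since the norm bounds the spectral radius,

$$\|\Theta\Theta'\|\ge\|\Theta'^{1/2}\Theta\Theta'^{1/2}\|\ge\langle v|\Theta'|v\rangle\ge\beta^2. \tag{3}$$

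*Step 1: decomposition by source flux.* Write $V(s)=V^{\rm out}(s)V^{\rm in}(s)$, where $V^{\rm out}$ collects the factors within distance $1/4$ of $o$. Then $V^{\rm out}$ commutes with $Q$.

Expand $V^{\rm in}(s)$ in Weyl operators $\sigma$ of the source and its ancillas. We have $Q\sigma Q=0$ unless $\sigma$ commutes with every generator imposed by $Q$. In that case its strings can end only near $o$, so it carries a flux $t_e\in H$ along each edge. Conservation at the two trivalent vertices gives $t_1=-t_2-t_3$ on both sides of $o$.

Let $V^{\rm in}_t(s)$ be the sum of these surviving terms with flux $t$. Then

$$QV(s)Q=\sum_{t_1+t_2+t_3=0}O_{s,t},\qquad O_{s,t}:=V^{\rm out}(s)\,V^{\rm in}_t(s)\,Q .$$

*Step 2: commutation.* The supports of $V^{\rm out}$ and $V'^{\,\rm in}$ are disjoint, as are those of $V^{\rm in}$ and $V'^{\,\rm out}$. The two outer parts are conjugates of target strings that cross at $o$. The two inner parts overlap only near $i$, where each of their terms commutes with all source generators. Applying (T2) to the target at $o$ and to the source at $i$ gives

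$$O_{s,t}\,O'_{s',t'}=\omega_G(s_1,s_1')\,\bar\omega_H(t_1,t_1')\;O'_{s',t'}\,O_{s,t}. \tag{4}$$

The opposite orientation convention conjugates the phase, which does not affect $\|\Omega\|$.

*Step 3: norms.* On edges 1, 2, 3 mark the segments $[2,3]\times\{0\}$, $\{1\}\times[1,2]$, and $\{0\}\times[1,2]$. Write $V^{\rm in}=V^{\rm rest}V^{\rm seg}$, where $V^{\rm seg}$ collects the factors along these segments.

Draw squares of radius $1/4$ around the front and rear endpoints of segment $e$. Let $C_e^\pm(h)$ project onto total source charge $\pm h$ in the respective square. We claim that

$$V_t^{\rm in}Q=Q\,V^{\rm rest}\prod_eC_e^+(t_e)\,C_e^-(t_e)\;V^{\rm seg}\,Q. \tag{5}$$

To see this, take Weyl terms $\sigma_1$ of $V^{\rm rest}$ and $\sigma_2$ of $V^{\rm seg}$. The charge that $\sigma_2$ creates in a square equals its inward flux through the one side that crosses the segment. Since $\sigma_1$ is trivial on that side, this is also the flux of $\sigma_1\sigma_2$. The projectors therefore keep exactly the terms of flux $t$.

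Each projector $V^{{\rm seg}\dagger}C_e^\pm(h)V^{\rm seg}$ is supported within $3w$ of its square, and depends on $s$ only through $s_e$. Compress it by the generators in the concentric square of radius $0.4$. By (T3) the result is a scalar $f_e^\pm(s_e,h)$, and these scalars sum to one over $h$.

The six enlarged squares are disjoint, and $Q$ imposes all their generators. Hence (5) gives

$$\|O_{s,t}\|\le\prod_e\sqrt{f_e^+(s_e,t_e)f_e^-(s_e,t_e)}\le\prod_ef_e(s_e,t_e),$$

with the dictionaries $f_e=(f_e^++f_e^-)/2$.

*Step 4: summation.* Let $O_x$ be $|G|^{-2}$ times the sum of all $O_{s,t}$ with $(s_1,t_1)=x$. Then $\Theta=\sum_xO_x$ and $\|O_x\|\le\mu(x)$. By (4), summing over the supports of the weights,

$$\Theta\Theta'=\sum_{x,x'}\frac{O'_{x'}}{\sqrt{\mu'(x')}}\;\Omega_{xx'}\;\frac{O_x}{\sqrt{\mu(x)}}.$$

This is a row of operators times $\Omega^{\mathsf T}\otimes\mathbb 1$ times a column of operators. The row and the column have norm at most one, because each weight has total mass at most one. Thus $\|\Theta\Theta'\|\le\|\Omega\|$, and (3) completes the proof. $\square$

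The circuit and its ancillas have now disappeared. However, the dictionaries may respect fusion on only an exponentially small fraction of triples. To extract structure in this regime we use two theorems on finite subsets of an Abelian group, with $\kappa\ge2$.

- **Balog–Szemerédi–Gowers** ([16, Thm. 2.29], combined with Ruzsa's sumset inequality). Suppose $S_1,S_2,S_3$ each have at most $\kappa s$ elements, and $x_1+x_2+x_3=0$ has at least $s^2/\kappa$ solutions with $x_e\in S_e$. Then some $S\subseteq S_1$ has $|S|\ge s/\kappa^{O(1)}$ and $|S+S|\le\kappa^{O(1)}|S|$.
- **Polynomial Freiman–Ruzsa** (Gowers, Green, Manners, and Tao [17, Thm. 1.1]). Suppose the group is annihilated by $N\ge2$, and $S\ne\emptyset$ has $|S+S|\le\kappa|S|$. Then $S$ is covered by $(2\kappa)^{O(N^3)}$ cosets of a subgroup of size at most $|S|$.

**Lemma 6.** *For each $N\ge2$ there is $c_N>0$ with the following property. If $NG=NH=0$, then for all triangle weights and all prime powers $q$,*

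$$\|\Omega\|\le2\cdot2^{-c_N[u_q(G)-u_q(H)]}.$$

*Proof.* Put $\delta=\|\Omega\|\le1$ and assume $\delta>0$. We write $\kappa$ for quantities bounded by $(2/\delta)^{O_N(1)}$, which may change from line to line. Let $\pi:G\times H\to G$ be the projection. Call a subgroup $\Lambda\le G\times H$ *good* if

$$[G:\pi\Lambda]\le\kappa\quad\text{and}\quad|\Lambda\cap\ker\pi|\le\kappa .$$

*Step 1: covering by good cosets.* Put $\varepsilon=\delta^2/16$ and $\eta=\varepsilon/6$, and let $S_e=\{x:f_e(x)\ge\eta\}$. Each $S_e$ has at most $1/\eta$ points above each $g\in G$.

Any two entries of a zero-sum triple determine the third. Hence the triples with $x_e\notin S_e$ contribute at most $\eta$ to the total mass in (2). It follows that if $\mu(T)\ge\varepsilon$, then $(T\cap S_1)\times S_2\times S_3$ contains at least $\varepsilon|G|^2/2$ zero-sum triples.

The two theorems now give a subgroup $\Lambda$ with $|\Lambda|\le\kappa|G|$, one of whose cosets contains at least $|G|/\kappa$ points of $T\cap S_1$. These points have at least $\eta|G|/\kappa$ distinct projections, so $\Lambda$ is good.

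Start from $T=G\times H$ and remove such cosets until $\mu(T)<\varepsilon$. This takes at most $\kappa$ steps, since $|S_1|\le|G|/\eta$. Do the same for $\mu'$.

*Step 2: two orthogonal good subgroups.* The uncovered rows of $\Omega$ have Hilbert–Schmidt norm at most $\sqrt\varepsilon=\delta/4$, and so do the uncovered columns. The rest splits into at most $\kappa$ blocks. Hence some block has norm at least $1/\kappa$, with its rows in a coset of a good $\Lambda$ and its columns in a coset of a good $\Lambda'$.

Let $\Lambda_0=\{x\in\Lambda:\omega(x,\Lambda')=1\}$. By orthogonality of characters, the matrix $\omega$ on $\Lambda\times\Lambda'$ has norm $\sqrt{|\Lambda_0||\Lambda'|}$. Passing to cosets only multiplies its rows and columns by phases. Since $\mu,\mu'\le1/|G|$, we obtain

$$1/\kappa\le\sqrt{|\Lambda_0||\Lambda'|}\,/\,|G| .$$

Thus $|\Lambda_0|\ge|G|/\kappa$, so $\Lambda_0$ is also good. Replacing $\Lambda$ by $\Lambda_0$, we have

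$$\omega_G(g,g')=\omega_H(h,h')\quad\text{for all }(g,h)\in\Lambda,\ (g',h')\in\Lambda'. \tag{6}$$

*Step 3: counting cyclic factors.* Let $q$ be a power of the prime $p$, and write $G[q]=\{g:qg=0\}$. Consider the bicharacter $b_G=\omega_G^{\,q/p}$ on $G[q]\times G[q]$. Its rank as a matrix is the index of its left kernel.

The annihilator of $G[q]$ under $\omega_G$ is $qG$, so this kernel is $\{g\in G[q]:(q/p)g\in qG\}$. A cyclic factor $\mathbb Z_q$ contributes index $p$, and every other primary cyclic factor contributes index one. Therefore

$$\operatorname{rank}b_G=p^{u_q(G)},\qquad\operatorname{rank}b_H=p^{u_q(H)} .$$

Multiplication by $q$ maps $\Lambda\cap\pi^{-1}(G[q])$ into $\Lambda\cap\ker\pi$, with kernel $\Lambda[q]$. As $\Lambda$ is good, $\pi(\Lambda[q])$ has index at most $\kappa$ in $G[q]$. The same holds for $\Lambda'$.

Restricting one argument of a bicharacter to a subgroup divides its rank by at most the index. So the pullback of $b_G$ to $\Lambda[q]\times\Lambda'[q]$ has rank at least $p^{u_q(G)}/\kappa$. By (6), it equals the pullback of $b_H$, which has rank at most $p^{u_q(H)}$. Hence $p^{u_q(G)-u_q(H)}\le(2/\delta)^{O_N(1)}$, which implies the claim. $\square$

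Non-Abelian targets need a different argument. We use the standard anyon calculus of string-nets [4, 18] in the following form. Here $d_x$ is the quantum dimension of the anyon $x$, and local ancillas are added at string endpoints if needed.

- **(S1)** For a simple loop $\lambda$ there are orthogonal projectors $R_\lambda(x)$, supported near $\lambda$. They test that there is no excitation near $\lambda$ and that the enclosed charge is $x$.
- **(S2)** For an anyon $a$ and a path $\alpha$ there is an operator $S_\alpha$, supported near $\alpha$. On states with no excitation near $\alpha$, it acts isometrically and creates only $a$ and $\bar a$ at the endpoints. Suppose $\alpha$ and $\alpha'$ have the same endpoints and form a loop $\lambda$. Between states with no excitation near $\lambda$, the operator $S_\alpha^\dagger S_{\alpha'}$ then acts as $\sum_x\zeta_xR_\lambda(x)$. The monodromy scalar obeys $|\zeta_x|\le1$, and $\zeta_x=1$ if $a$ and $x$ braid trivially.
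- **(S3)** Consider states whose excitations are confined to separated disks. For three of these disks, let $T$ project onto trivial total charge of the first two, and $T'$ onto trivial total charge of the last two. Both commute with the projector $R(x)$ onto charge $x$ in the middle disk, and $\|T'R(x)T\|\le1/d_x$.

**Lemma 7.** *If the target is $\varphi^m$ with $\varphi$ non-Abelian, then $\beta\le2^{-m/25}$.*

*Proof.* Choose a non-Abelian anyon $b$ and a nontrivial anyon $a$ in $b\times\bar b$. Braiding with an Abelian anyon is multiplicative under fusion, so $\zeta_x=1$ for every Abelian $x$. Every other $x$ has $d_x\ge\sqrt2$.

Let $\gamma=\partial[0,4]^2$ and $\lambda=\partial[2,6]^2$. Split $\lambda$ into two paths from $(2,2)$ to $(6,6)$. The path $\alpha$ crosses the top side of $\gamma$, and $\alpha'$ crosses its right side.

Let $\Psi$ be any unit vector in the range of $P_\Box$. For a set $y$ of layers, let $S_\alpha^y$ apply $S_\alpha$ to those layers. By (S2),

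$$\Psi_y:=S_\alpha^y\Psi=S_{\alpha'}^y\Psi .$$

Let $Q\ge Q_\Box$ impose the source generators within $2w$ of $\gamma$ and the closed source strings along $\gamma$. Define

$$\phi(y)=\langle\Psi_y|UQU^\dagger|\Psi_y\rangle,\qquad g(z)=\sum_yz^{|y|}(1-z)^{m-|y|}\phi(y).$$

It suffices to bound $g(0)=\phi(\emptyset)$. We prove two bounds on the circle $|z|=1/5$.

*First bound.* The vector $\Psi_y$ has charge $a$ inside $\gamma$ exactly in the layers of $y$. By (S1), these vectors lie in the ranges of mutually orthogonal projectors $R_y$ supported near $\gamma$.

By (T3), $QU^\dagger R_yUQ=c_yQ$ with $\sum_yc_y\le1$. Since $\phi(y)\le\|R_yUQ\|^2=c_y$ and $|z|\le|1-z|$, we get

$$|g(z)|\le|1-z|^m. \tag{7}$$

*Second bound.* The projector $Q$ is an average of products of on-site unitaries. So $UQU^\dagger$ is an average of operators $V_1V_2$, where $V_1$ is a unitary near the vertical sides of $\gamma$ and $V_2$ is a unitary near its horizontal sides. Fix one such term.

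Let $E_j$ impose, in all layers, the target terms that meet the support of $V_j$ and are not within distance $1/4$ of a corner of $\gamma$. The projectors $E_1$ and $E_2$ commute. Moreover, $E_2$ fixes $V_1^\dagger\Psi_y$, and $E_1$ fixes $V_2\Psi_y$. By disjointness of supports, $S_\alpha$ commutes with $E_1V_1^\dagger$, and $S_{\alpha'}$ commutes with $E_2V_2$. Therefore

$$\langle\Psi_y|V_1V_2|\Psi_y\rangle=\langle E_1V_1^\dagger\Psi_y|E_2V_2\Psi_y\rangle=\langle S_\alpha^y\xi_1|S_{\alpha'}^y\xi_2\rangle,$$

where $\xi_1=E_1V_1^\dagger\Psi$ and $\xi_2=E_2V_2\Psi$.

These two vectors do not depend on $y$, have norm at most one, and have no excitation in $\Box$ outside the four corner disks. By (S2), the contribution of $V_1V_2$ to $g(z)$ is

$$\Big\langle\xi_1\Big|\Big(\sum_x(1-z+z\zeta_x)R_\lambda(x)\Big)^{\otimes m}\Big|\xi_2\Big\rangle. \tag{8}$$

A loop at distance $1/2$ around the top side of $\gamma$ avoids the support of $E_2V_2$. So in every layer of $\xi_2$, the two top corners have trivial total charge. Likewise, in every layer of $\xi_1$, the two right corners have trivial total charge. The loop $\lambda$ encloses only the corner common to these pairs.

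By (S3), the modulus of (8) is at most $\big(\max_x|1-z+z\zeta_x|/d_x\big)^m$. The ratio is 1 for Abelian $x$ and at most $1.4/\sqrt2<1$ otherwise. Hence

$$|g(z)|\le1. \tag{9}$$

On one third of the circle, $|1-z|^2\le21/25$. We use (7) there and (9) elsewhere. Since $\log|g|$ is subharmonic, $g(0)\le(21/25)^{m/6}\le2^{-m/25}$. $\square$

*Proof of Theorem 2.* Suppose first that the source is a toric code, and that the target is a toric code or non-Abelian. Place $\nu=\lfloor L/(9\ell)\rfloor^2$ patches on a grid of spacing $9\ell$. The operators $U^\dagger P_\Box UQ_\Box$ of different patches have disjoint supports. The weight in the target ground space is therefore at most the product of the values of $\beta$, which Lemmas 5–7 bound.

For a general Abelian source, Lemma 4 produces any ground state of $\psi^n$ from one of $\psi\otimes\tau_H^{4\lceil n/8\rceil}$. Expand the one extra layer in a product basis. By the Cauchy–Schwarz inequality, we can then treat it as an ancilla at the price of a factor $2^{O(L^2)}$.

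If $\varphi$ is Abelian, Lemma 4 also turns $\varphi^m$ into $\tau_G^{4\lfloor(m-1)/8\rfloor}$. These steps change the deficit by $O(1)$ and add at most $2r_1$ to the depth. With $\nu$ computed for the larger depth, we obtain

$$F_r(\varphi^m|\psi^n)\le2^{O(L^2)}\,2^{-c'\Delta\nu},$$

where $c'>0$ and the prefactor do not depend on $m$ or $n$.

Running $j$ copies of a channel in parallel does not increase its depth. Hence $F_r(\varphi^m|\psi^n)^j\le F_r(\varphi^{jm}|\psi^{jn})$, and the right side has deficit $j\Delta$. Taking $j$-th roots and letting $j\to\infty$ removes the prefactor. Finally, $\nu$ is at least a constant times $(L/r)^2$ when $L\ge Cr$. $\square$

***Achievability.*** It remains to construct protocols that meet these bounds.

**Proposition 8.** *The rate in Theorem 1 is achievable, and the upper bounds on $\mathcal D_r$ hold.*

*Proof.* Let $\varphi$ be Abelian and $j=\lfloor(n-1)/8\rfloor$. By Lemma 4, a depth-$r_1$ channel turns $\psi^n$ into $\tau_H^{4j}$. Let $j'$ be the largest integer with $j'u_q(G)\le j\,u_q(H)$ for all $q$. The toric code of a direct sum is a stack of toric codes, so discarding layers leaves $\tau_G^{4j'}$.

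Prepare one layer of $\varphi$ by long-range gates, whose number is independent of $n$. Running Lemma 4 backwards now yields $\varphi^{8j'+1}$ exactly. The total depth is $2r_1$, and $(8j'+1)/n$ tends to the claimed rate.

Next, suppose that $G$ is a summand of $H$. Convert $\varphi^n$ into $\tau_G^{4j}$ and at most eight further layers, and fully depolarize those layers with random Weyl operators. This uses noise at rate zero. For a suitable choice of ground states, the result can be recovered exactly from $\psi^n$, as above.

For any other target, we use the fact that retriangulating a disk of the dual lattice is implemented on string-net ground states by a unitary on that disk, with removed qudits left in a product state [19]. Divide the torus into blocks whose side is a small multiple of $r$. First replace each block by a cone over its boundary. Then replace the quadrilateral around each block side by two triangles.

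Each of these unitaries can be executed by gathering its qudits at one site, so the total depth is at most $r$. Afterwards, only $O((L/r)^2)$ qudits of fixed dimension per layer remain entangled. Depolarizing them leaves a product state, at noise rate $O((L/r)^2)$. $\square$

***Discussion.*** Theorem 2 and Propositions 3 and 8 together prove Theorem 1. The result separates two roles of the CQMI. By [3], it is the exact cost of deconstructing one annulus. It does not determine which other phases can be made, since a surplus of one $u_q$ never compensates for a shortage of another. In particular, no finite collection of Abelian string-nets generates all the others at a positive rate.

The converse is also quantitative at finite size. Any protocol that succeeds with constant probability needs at least $c\Delta(L/r)^2/4-O(1)$ assists. Each missing layer thus costs a constant number of measurements or long-range gates per light cone, however many layers are processed together. The bounds extend to states that differ from string-nets by constant-depth circuits, since those circuits can be absorbed into $r$.

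***Conclusion.*** We determined the rate at which any string-net can be obtained from many copies of an Abelian one, with an exponential strong converse. Among Abelian string-nets, the fusion group is the complete asymptotic invariant.

Non-Abelian sources remain open, because both Lemma 5 and Lemma 7 use the stabilizer structure of the source. Our proofs also rely on strict light cones, and we do not treat quasi-local evolutions or chiral phases. Finally, it would be interesting to find the exact constant in the deconstruction cost.
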